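# EXISTENCE OF UNIFORMLY FAIR DIVISIONS: EXACT COMPLEXITY FOR TWO AND THREE PARTICIPANTS

Claude

*Autonomous unpublished manuscript*

Rubchinsky calls a division of divisible and indivisible items uniformly fair if it has the least difference of gains among all proportional and efficient divisions. It is shown here that this least difference need not be attained, and the complexity of deciding whether a uniformly fair division exists is determined. Values are additive, positive and written in binary, and all participants have the same total. Every participant places at least a fixed fraction δ of that total on divisible items.

For two participants the problem is Δ₂ᵖ-complete if δ < 1/2. For three participants it is Δ₃ᵖ-complete if δ < 3/5, and Π₂ᵖ-complete if 3/5 ≤ δ < 2/3. In the remaining cases a fair division always exists. Existence of a fair division in the sense of Brams and Taylor is also Δ₂ᵖ-complete for two participants.

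## 1. Introduction

Brams and Taylor [1] showed that two participants can always share divisible items *fairly*, that is, proportionally, equitably and efficiently. With some items indivisible, this may be impossible. For that case Rubchinsky [2] proposed three substitutes for fairness. One of them, *uniform fairness*, keeps proportionality and efficiency and asks for gains as close to each other as these two properties permit.

He also gave an algorithm based on knapsack problems, and he characterized the existence of proportional and of equitable divisions by systems of linear inequalities in Boolean variables. He gave no such systems for fair divisions, and he asked how his results extend to more participants. This article establishes limits on both extensions.

### 1.1. An example

**Example 1.** In Table 1 only the first item is divisible.

Table 1

| Item | Participant 1 | Participant 2 |
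|---|---|---|
| 1 | 15 | 60 |
| 2 | 55 | 20 |
| 3 | 30 | 20 |
| Total | 100 | 100 |

Participant 1 needs item 2 to reach 50. Suppose he also receives the part x of item 1. The gains are (55 + 15x, 80 − 60x) if he does not receive item 3, and (85 + 15x, 60 − 60x) if he does.

The only equal pair among these is (60, 60), and it is dominated by (85, 60). The pairs of the first kind with x < 1/3 are proportional and efficient, and their difference 25 − 75x comes arbitrarily close to zero. Hence no uniformly fair division exists.

The algorithm in [2, section 4.4] overlooks this possibility. It passes over the broken lines that cross the diagonal, and here it reports (85, 60) as uniformly fair.

### 1.2. Earlier results

For indivisible items, Freeman, Sikdar, Vaish and Xia [3] proved NP-hardness results for combining efficiency with equitability and its relaxations. Existence of an efficient envy-free division is Σ₂ᵖ-complete for additive values [4]. Bu and Tao [5] extended this to a constant number of participants; with two participants that problem is NP-complete. Gupta and Seetharaman [6] proved that existence of a maximin share allocation is Δ₂ᵖ-complete for five participants. For mixed items, Bei, Liu, Lu and Wang [7] obtained maximin share guarantees that improve with the value of the divisible part.

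The decision problems in these works lie within the second level of the polynomial hierarchy. Uniform fairness turns out to reach the third.

### 1.3. Informal statement of problem

Three questions are answered below.

- Can the existence of a fair division be expressed by systems like those in [2]? It cannot, unless adaptive and non-adaptive access to NP have the same power.
- Can polynomially many integer programs decide whether three participants have a uniformly fair division? They cannot, unless the polynomial hierarchy collapses.
- How much divisible value makes these difficulties disappear? For two participants the threshold is 1/2. For three there are two thresholds, 3/5 and 2/3.

## 2. Basic notions, definitions, and statements

There are k participants and finitely many items, each declared divisible or indivisible. Participant i has an additive valuation vᵢ. All item values are positive integers written in binary, and each participant's values sum to H. The constructions below use rational values, which are finally multiplied by a common denominator.

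A division distributes all the items. Denote by Gᵢ the gain of participant i, and by wᵢ the part of it that comes from indivisible items. A participant *holds a share* if he receives a positive amount of some divisible item. The set of attainable gain vectors is a finite union of polytopes, so it is compact.

One division *dominates* another if it gives everyone at least as much and someone more. A division is *efficient* if it is undominated, and *proportional* if every Gᵢ ≥ H/k. Its *spread* is max Gᵢ − min Gᵢ. A proportional and efficient division is

- ***fair*** if its spread is zero;
- ***uniformly fair*** if its spread is the least among all proportional and efficient divisions.

For k = 2 these are the definitions of [2]. Denote by m\* the maximum of minᵢ Gᵢ over all divisions. Denote by Uₖ(δ) the set of problems in which each of the k participants values the divisible items together at δH or more.

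Recall that Δ₂ᵖ and Δ₃ᵖ consist of the problems solvable in polynomial time with an oracle for NP and for Σ₂ᵖ, respectively. The class Π₂ᵖ consists of the complements of Σ₂ᵖ problems. Completeness refers to polynomial many-one reductions.

**Statement 1 (main result).** For every fixed rational δ ∈ [0, 1], the complexity of deciding whether a problem in Uₖ(δ) has a uniformly fair division is given by Table 2.

Table 2

| Participants | Divisible value | Existence of a uniformly fair division |
|---|---|---|
| 2 | δ < 1/2 | Δ₂ᵖ-complete |
| 2 | δ ≥ 1/2 | a fair division always exists |
| 3 | δ < 3/5 | Δ₃ᵖ-complete |
| 3 | 3/5 ≤ δ < 2/3 | Π₂ᵖ-complete |
| 3 | δ ≥ 2/3 | a fair division always exists |

For two participants, existence of a fair division is Δ₂ᵖ-complete, both in U₂(δ) with δ < 1/2 and for problems with no divisible items.

Existence is proved in Statement 2, the upper bounds in Statements 4 and 7, and the lower bounds in Statements 9, 11 and 12.

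## 3. Properties of uniformly fair divisions

**Statement 2.** If δ ≥ 1 − 1/k, every problem in Uₖ(δ) has a fair division.

**Proof.** Let participant 1 have the least value δ₁H for the divisible items. Give every other participant the part 1/(kδ₁) of each divisible item, and give everything else to participant 1. This division is proportional, so m\* ≥ H/k.

The rest is the usual equalizing argument. In a division with least gain m\*, anyone who has more than m\* must hold a share, because the indivisible items are worth at most H/k to him. Distributing a little of this share among the others would raise the least gain. Hence all gains in every such division equal m\*, and so these divisions are efficient. ∎

**Statement 3.** In a uniformly fair division, every participant who holds a share has the least gain.

**Proof.** Let G be the gain vector and m its least coordinate. Call the participants with gain m poor, and fix one of them, p. Suppose that someone who is not poor holds a share. Distribute the part ε of this share equally among the poor, and denote the new gains by G(ε).

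Among the divisions with gains at least G(ε), maximize first the gain of p and then the sum of gains. The resulting vector Q(ε) is efficient. Each of its limit points as ε → 0 is attainable and at least G. Since G is efficient, Q(ε) → G.

Let i be a participant who is not poor. If Qᵢ(ε) = Gᵢ(ε), then Qᵢ(ε) ≤ Gᵢ. Otherwise i holds no share, since a little of it could be passed to p. Then Qᵢ(ε) belongs to a fixed finite set, and convergence gives Qᵢ(ε) = Gᵢ for small ε.

Thus, for small ε, the greatest coordinate of Q(ε) is at most that of G, while the least exceeds m. This contradicts uniform fairness. ∎

## 4. Algorithms

Standard facts about the lengths of solutions of linear programs [8, chapter 10] are used throughout. Consider the divisions satisfying given linear inequalities in the Gᵢ and wᵢ. The supremum over them of a gain, a sum of gains, or a minimum of gains is the value of a linear program for one distribution of the indivisible items. It therefore has polynomial length, and binary search with an NP oracle finds it.

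### 4.1. General upper bounds

**Statement 4.** Existence of a fair division is in Δ₂ᵖ. Existence of a uniformly fair division is in Δ₂ᵖ for k = 2 and in Δ₃ᵖ for k = 3.

**Proof.** 1. A fair division exists exactly when m\* ≥ H/k and the vector (m\*, …, m\*) is undominated.

2\. Let k = 2. Maximize the least gain and then the sum. Say the result is (r, m) with r ≥ m. If m < H/2, the answer is negative. Otherwise, if r = m, it is positive. Assume r > m ≥ H/2.

An efficient vector with G₂ ≤ m has G₁ ≥ r, so its spread is at least r − m. Every attainable vector with G₂ > m has G₁ ≤ m. Let s be the supremum of G₁ over the latter vectors. The efficient ones among them have the same supremum, and their spread decreases as G₁ grows.

If s is attained, or if s ≤ H/2, a uniformly fair division therefore exists. Otherwise, by compactness, these efficient vectors approach (s, m) without reaching it. Then a uniformly fair division exists exactly when r − m ≤ m − s. An NP oracle suffices for all these tests.

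3\. Let k = 3. Fix a distribution of the indivisible items. Its attainable gain vectors, and also the vectors they dominate, form projections of linear systems of polynomial size. Both sets are described by strict or weak inequalities, each of polynomial length.

Consequently the proportional efficient vectors form a union of cells in an arrangement of planes whose equations have polynomial length. Add the planes Gᵢ = Gⱼ, so that the spread is linear on each cell. The infimum of the spread is then its value at a vertex, and so has polynomial length.

Given a rational c, add also the planes Gᵢ − Gⱼ = c. Every bounded cell contains a point of polynomial length, namely an average of at most four vertices. Hence the question

> Is there a proportional efficient division with spread at most c (or less than c)?  (1)

is in Σ₂ᵖ. Queries of this kind determine whether proportional efficient divisions exist, find the infimum of their spread, and test whether it is attained. ∎

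### 4.2. Three participants with divisible value at least 3/5

In sections 4.2 and 4.3 the problem belongs to U₃(3/5). All values are divided by H, and multiples of 1/H are called *grid numbers*.

Suppose a uniformly fair division has positive spread. By Statement 3, anyone above the least gain holds no share, so all gains are at most 2/5. If two participants were above the least gain, the third would hold all the divisible items and gain at least 3/5. So, after renumbering, the gains are

$$P=(m,m,r),\qquad \tfrac13\le m\le m^*<r\le \tfrac25. \tag{2}$$

Here participant 3 holds no share, and r is a grid number. The inequality m\* < r follows from the efficiency of P.

We show that an NP oracle suffices to produce a short list containing P. Statements 5 and 6 assume that this uniformly fair division exists.

**Statement 5.** Let m < t₁, t₂ ≤ r and z > m. If some division has gains at least (t₁, t₂, z), then some such division has w₁ > r or w₂ > r.

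**Proof.** Among these divisions maximize first G₃ and then the sum. The result is proportional and efficient, with all gains above m. Its spread is at least r − m, so some gain exceeds r. Since it does not dominate P, we have G₃ < r. Hence Gᵢ > r ≥ tᵢ for i = 1 or 2. This participant holds no share, as otherwise G₃ could be increased. ∎

Define

$$T_1(z)=\max\{G_1: w_2\ge z,\ G_3\ge z\},\qquad T_2(z)=\max\{G_2: w_1\ge z,\ G_3\ge z\},$$

where an empty maximum is −∞. Say that z *passes* if some division has G₁ > T₁(z), G₂ > T₂(z) and G₃ ≥ z.

**Statement 6.** Every z ∈ [r, 2/5] passes.

**Proof.** Regard each divisible item as a segment on which values are spread uniformly. Shares then become sets and can be intersected. The *part μ* of a set takes the proportion μ of it in every segment, so it has μ times its value for everyone.

Let A₁ and A₂ be the divisible holdings of participants 1 and 2 in P. Both have positive value, because nobody holds all the divisible items. Put cᵢ = v₃(Aᵢ) and ζ = z − r < 1/15, and let

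$$\mu_1=\min\Big\{\frac12,\frac{\zeta}{2c_2}\Big\},\qquad \mu_2=\min\Big\{\frac12,\frac{\zeta}{2c_1}\Big\}.$$

Then

$$\mu_1c_1+\mu_2c_2\ge\zeta. \tag{3}$$

To check this, assume by symmetry that c₁ ≥ c₂, so that c₁ ≥ 3/10. If μ₁ = 1/2, the first term already exceeds ζ. Otherwise the sum equals (ζ/2)(c₁/c₂ + c₂/c₁) ≥ ζ.

Both T₁(z) and T₂(z) are less than m, since P is undominated. If Tᵢ(z) < (1 − μᵢ)m for both i, start from P and give the part μᵢ of each Aᵢ to participant 3. By (3), z passes.

Otherwise we may assume that ε = m − T₁(z) satisfies 0 < ε ≤ μ₁m. Take a division Q attaining T₁(z). Participant 2 holds no share in Q, since it could be given to participant 1. Let W be the divisible holding of participant 3 in Q. Since m ≤ 2/5,

$$v_1(W)\ge \tfrac35-m+\varepsilon\ge \tfrac m2+\varepsilon. \tag{4}$$

Every E ⊆ W with v₁(E) ≥ ε has v₃(E) > ζ. Indeed, passing E from participant 3 to participant 1 in Q would otherwise give a division dominating P.

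If v₁(W ∩ A₂) ≥ m/2, the part 2μ₁ of W ∩ A₂ violates this property. It is worth at least μ₁m ≥ ε to participant 1 and at most 2μ₁c₂ ≤ ζ to participant 3. So (4) gives v₁(W ∩ A₁) > ε.

Choose E ⊆ W ∩ A₁ with v₁(E) = ε. Then v₃(E) > ζ. Starting from P, give participant 3 slightly less than the whole of E. Now G₁ > m − ε = T₁(z), G₂ = m > T₂(z) and G₃ ≥ z, so z passes. ∎

### 4.3. Finding the candidates

<u>Step 1.</u> Compute m\*. Among the grid numbers in (m\*, 2/5], find a passing number z₀ that is either the smallest grid number in this interval or has a predecessor that does not pass. If the largest one passes, bisection finds such a z₀. Monotonicity of the test is not needed.

<u>Step 2.</u> For n = 0, 1, …, compute

$$t_n=\max\{\min(G_1,G_2): w_3\ge z_n\},\qquad h_n=\max\{G_3: G_1,G_2\ge t_n\}.$$

Add (tₙ, tₙ, hₙ) to the list, and let zₙ₊₁ be the least grid number greater than hₙ.

The algorithm stops if an operation is impossible, or after the polynomial number of iterations obtained in the next proof.

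**Statement 7.** Existence of a uniformly fair division in U₃(3/5) is in Π₂ᵖ.

**Proof.** In parts 1–3 assume that a uniformly fair division with gains (2) exists.

1\. By Statement 6, Step 1 succeeds and z₀ ≤ r. Since z₀ > m\*, both Tᵢ(z₀) are at most m\* < r. At least one of them is less than m.

Indeed, suppose both are at least m. As z₀ passes, Statement 5 applies with z = z₀ and with thresholds slightly above T₁(z₀) and T₂(z₀). It gives a division with, say, w₁ > r ≥ z₀, G₃ ≥ z₀ and G₂ > T₂(z₀). This contradicts the definition of T₂. From now on assume, by symmetry, that

$$T_1(z_0)<m. \tag{5}$$

2\. While z₀ ≤ zₙ ≤ r, we have m ≤ tₙ ≤ m\*. If tₙ = m, then hₙ = r and P is listed. If tₙ > m, then zₙ ≤ hₙ < r by the efficiency of P, and so zₙ < zₙ₊₁ ≤ r. It remains to bound the number of iterations with tₙ > m.

3\. Put Φ(t) = max{G₃ : w₁ > r, G₂ ≥ t}. Suppose that μ = tₙ − m is positive; by (2), μ < 1/15.

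In a division attaining tₙ, collect the part μ of every share. Give two thirds of what is collected to participant 2 and one third to participant 3. The new gains satisfy

$$G_1\ge(1-\mu)t_n>m,\qquad G_2\ge(1-\mu)t_n+\tfrac25\mu\ge t_n,\qquad G_3\ge z_n+\tfrac15\mu.$$

Apply Statement 5 to the bounds ((1 − μ)tₙ, tₙ, zₙ + μ/5). By (5), the alternative w₂ > r is impossible. Hence Φ(tₙ) ≥ zₙ + μ/5. For n ≥ 1 we also have zₙ > hₙ₋₁ ≥ Φ(tₙ₋₁). Therefore

$$\Phi(t_n)-\Phi(t_{n-1})>(t_n-m)/5. \tag{6}$$

Next, in a division attaining Φ(m), give the part 5μ of every share to participant 2. His gain becomes at least m + 5μ(3/5 − m) ≥ tₙ, and participant 3 loses at most 5μ. Thus ωₙ = Φ(m) − Φ(tₙ) satisfies

$$0\le\omega_n\le5(t_n-m).$$

Together with (6), this gives ωₙ ≤ (25/26)ωₙ₋₁. Since ω₀ ≤ 1, a second use of (6) gives

$$0<t_n-m<5\omega_{n-1}\le5\,(25/26)^{n-1}.$$

Each of tₙ and m is the maximum of min(G₁, G₂) for one fixed distribution of the indivisible items. Their lengths are bounded by a polynomial independent of n. Hence P is listed after polynomially many iterations.

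4\. For an arbitrary problem in U₃(3/5), run the algorithm with each participant in the role of participant 3, and add (m\*, m\*, m\*) to the list. Using the NP oracle, keep only the attainable, proportional and efficient vectors. If none remains, there is no uniformly fair division.

Otherwise let c be their least spread. A uniformly fair division exists exactly when no proportional efficient division has spread less than c. By (1), this is a Π₂ᵖ condition.

The preceding oracle computation does not raise the complexity. Quantify universally over its possible records, with witnesses attached to the positive answers. Require that either some negative answer is false, which is an NP condition, or the final condition holds. ∎

## 5. Lower bounds

Binary strings p are read as integers 0, …, N − 1. For a Boolean formula φ(p, q), call p *good* if φ(p, q) is false for every q. The reductions use the following complete problems.

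- **Δ₂ᵖ** [9]: given a satisfiable φ(p), is the greatest satisfying p even?
- **Π₂ᵖ** [10]: given φ(p, q), is there no good p?
- **Δ₃ᵖ** [11]: given φ(p, q) with at least one good p, is the least good p even?

The first and third are usually stated for the last bit of a lexicographically greatest assignment. Complementing bits exchanges greatest and least, and both classes are closed under complement. The promises can be ensured by an extra leading bit that supplies a default assignment.

### 5.1. Coding sets by indivisible items

A finite set F ⊂ ℚ² with a given common denominator is *described* by a Boolean circuit if its points are exactly those whose numerators, in binary, can be completed by auxiliary bits to an accepted input.

The next statement combines the classical digit encoding for subset sum with small perturbations of large values. The same combination is used, for example, in [6].

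**Statement 8.** From descriptions of F₀ and F₁ one can compute a number B ≥ 1 in polynomial time. For any rational K > B one can then compute, in polynomial time, numbers α, β and a list of indivisible items, called a *code*, with the following properties.

Each item has a first and a second value, both at least K − B. Every split of the code between two participants with these values gives them gains

$$(\alpha-Ku+f,\ \ \beta+Ku+g),\qquad u\in\mathbb Z\setminus\{-1\},\quad |f|+|g|\le B.$$

For j = 0, 1, the pairs (f, g) of the splits with u = j form exactly the set Fⱼ.

**Proof.** Build one circuit of NAND gates with a selector input σ₁, which describes Fⱼ when σ₁ = j. Add dummy gates so that every input is used.

A gate with inputs x, y and output z is equivalent to the equation x + y + 2z − s − 2 = 0, where s is a new Boolean variable. Add an equation requiring acceptance. Write all the equations as Eₗ(σ) = 0 for l = 1, 2, …, where σ is the vector of all variables, and put

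$$u(\sigma)=\sigma_1+\sum_{l\ge1}10^lE_l(\sigma).$$

Since |Eₗ| ≤ 3, the sum is a nonzero multiple of 10 unless every equation holds. So u is never −1. Moreover, u = j ∈ {0, 1} exactly when all equations hold and σ₁ = j.

Replace each variable s by 1 − s. Then all coefficients uᵢ of the affine function u are positive. The coordinates f and g encoded by σ are also affine functions; denote their coefficients by fᵢ and gᵢ. Let B be one plus the sum of the absolute values of these coefficients and of the constant terms of f and g.

Item i has first value Kuᵢ − fᵢ and second value Kuᵢ + gᵢ. Let σᵢ = 1 mean that it goes to the second participant. Summation gives the required gains. ∎

### 5.2. Two participants

**Statement 9.** For δ < 1/2, existence of a fair division and existence of a uniformly fair division are both Δ₂ᵖ-hard in U₂(δ). The former is also Δ₂ᵖ-hard when no item is divisible.

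**Proof.** Fix a rational a ∈ (0, 1) with a/(1 + a) > δ. For each p satisfying φ, put Vₚ = 2p + 2 and include in F₀ the points (Vₚ, Vₚ) and (Vₚ + 1, Vₚ − a). If p is odd, include also (Vₚ, Vₚ + 1). Take F₁ = ∅, Z = B/(1 − a) and K = B + Z + 1.

Table 3

| Item | Participant 1 | Participant 2 |
|---|---|---|
| D (divisible) | e − α | a(e − α) |
| X | x | e − β |
| Code | first values | second values |

The number x makes the totals equal. As e grows, x ∼ ae and H ∼ (1 + a)e. Choose e of polynomial length so large that:

- all values are positive, and e − α > 1;
- the problem is in U₂(δ), and e ≥ H/2;
- participant 2 cannot reach e without X.

Count gains from the level e, and consider a division with both gains nonnegative. Let ξ be the value to participant 1 of the part of D that he gives up. The gains are (−Ku + f − ξ, Ku + g + aξ). Their sum shows that ξ ≤ Z, and then the choice of K forces u = 0. So the gains are

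$$(f-\xi,\ g+a\xi),\qquad (f,g)\in F_0,\quad \xi\ge0. \tag{7}$$

Let p be the greatest satisfying assignment, and V = Vₚ.

If p is even, all vectors (7) satisfy aG₁ + G₂ ≤ (1 + a)V. Hence (V, V) is efficient, and so it is fair.

If p is odd, the vectors (7) with G₁ > V are exactly (V + 1 − ξ, V − a + aξ) for 0 ≤ ξ < 1. They are attainable, proportional and efficient, and their positive spread tends to zero. Every attainable equal pair is at most (V, V), so it is dominated by (V, V + 1). Thus neither a fair nor a uniformly fair division exists.

The divisions giving (V, V) and (V, V + 1) do not split D. So the conclusion about fair divisions remains true if D is declared indivisible. ∎

### 5.3. A construction for three participants

Fix rational constants θ and a with 0 < θ < 1 and (1 + θ)/2 < a < 1. Let described sets F₀, F₁ and a number R ≥ 1 be given. Put Z = (2B + 3R)/(1 − a) and K = 4Z. Take two copies of the code, and let τ be the sum of the second values in one copy.

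Table 4

| Item | Participant 1 | Participant 2 | Participant 3 |
|---|---|---|---|
| D₁ (divisible) | d | θd | ad |
| D₂ (divisible) | θd | d | ad |
| X | x | x | x′ |
| Y | 1 | 1 | y |
| Each of two tokens | K | K | 1 |
| Code 1 | first values | 1 per item | second values |
| Code 2 | 1 per item | first values | second values |

Here

$$d=e-K-\alpha,\qquad y=e-ad-\beta-K-\tau,\qquad x'=e-y-2\beta,$$

H is the total of participant 3, and x makes the other two totals equal to H.

The numbers d, y, x′, x, H are affine in e, with respective slopes 1, 1 − a, a, 2a − θ, 1 + 2a. Note that 2a − θ > 1 and 1 + 2a < 3. Suppose that

$$\delta<\frac{1+\theta}{1+2a}. \tag{8}$$

Then we can choose e in polynomial time so that the problem is in U₃(δ), each of d, y, x′ exceeds K, x > e + 2B + 4R, and e − R ≥ H/3.

From now on all gains are counted from the level e. Call a division *near* if all its gains are at least −R. Call it *ordinary* if it is near and X goes to participant 3. Near divisions are proportional, and any division that dominates a near one is near.

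**Statement 10.**

(a) The gain vectors of ordinary divisions are exactly the vectors

$$(f_1,f_2,g_1+g_2)+\xi_1(-1,\theta,0)+\xi_2(\theta,-1,0)+\xi_3(-1,0,a)+\xi_4(0,-1,a) \tag{9}$$

with (fᵢ, gᵢ) ∈ F₀, all ξⱼ ≥ 0, and all coordinates at least −R. In an ordinary division participants 1 and 2 hold shares. If participant 3 holds none, then ξ₃ = ξ₄ = 0.

(b) If a near division gives X to participant 2, its spread is at least R, and for some (f, g) ∈ F₁,

$$aG_1+G_3\le af+g,\qquad \frac a\theta G_1+G_3\le\frac a\theta f+g. \tag{10}$$

(c) If (f, g) ∈ F₁ and 0 ≤ ξ ≤ 2R, every ordinary division with G₁ ≤ f − ξ and G₃ ≤ g + aξ is dominated.

(d) If some division has nonnegative gains, every efficient division with spread less than R is ordinary.

Parts (b) and (c) also hold with participants 1 and 2 exchanged.

**Proof.** (a) Take an ordinary division. Move each indivisible item whose receiver has the entry 1 in Table 4 to a participant with a different entry. Each move raises the sum of gains by at least K − B − 1 > Z. Then return all of Dᵢ to participant i. Returning a part ξ/d of either item raises the sum by at least (1 − a)ξ.

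If participant i now has nᵢ tokens, the gains are

$$K(n_1-1-u_1)+f_1,\qquad K(n_2-1-u_2)+f_2,\qquad K(u_1+u_2)+g_1+g_2.$$

Their sum is at most 2B, whereas the original sum was at least −3R. So no indivisible item was moved, and the amounts ξ total at most Z < d.

Since K > 2B + Z + R, none of the three integer coefficients of K is negative. They sum to zero, so all vanish. Thus uᵢ = nᵢ − 1. Since uᵢ ≠ −1, we obtain n₁ = n₂ = 1 and u₁ = u₂ = 0. This gives (9) and the assertions about shares.

Conversely, a vector (9) with coordinates at least −R has Σξⱼ ≤ Z < d, so its transfers are feasible.

(b) Move the tokens and D₁ to participant 1. Move Y, D₂ and code 2 to participant 3. Move any items of code 1 held by participant 2 to participant 1.

Each indivisible move raises G₁ + G₃ by more than Z. Moving a part ξ/d of a divisible item raises it by at least (1 − a)ξ, because a − θ > 1 − a. Afterwards

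$$G_1=K(1-u_1)+f,\qquad G_3=K(u_1-1)+g.$$

As in (a), no indivisible item was moved, the amounts ξ total at most Z, and u₁ = 1. Hence (f, g) ∈ F₁.

Undoing the divisible moves adds nonnegative multiples of (−1, a), (θ, −a), (−1, 0) and (0, −a) to (f, g). This proves (10). Finally, G₂ ≥ x − e > 2B + 4R, while min(G₁, G₃) ≤ B.

(c) Take the division obtained after the moves in (b), with gains (f, x − e, g). Pass the part ξ/d of D₁ to participant 3. The gains become (f − ξ, x − e, g + aξ). Every gain in an ordinary division is at most 2B + 2R < x − e.

(d) If a division is not near and has spread less than R, all its gains are negative, so it is dominated. Now apply (b). ∎

### 5.4. Divisible value below 2/3

**Statement 11.** For δ < 2/3, existence of a uniformly fair division in U₃(δ) is Π₂ᵖ-hard.

**Proof.** Take a = (2 + θ)/3, with θ so close to 1 that (8) holds. Put Λ = N + 1, R = 3Λ and F₁ = ∅. By Statement 10(b), all near divisions are ordinary.

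Call an integer s ∈ [−N, N] *marked* unless |s| = p + 1 for a good p. Let F₀ contain (s, −9Λs) for every integer s ∈ [−N, N], and also (s, −9Λs + Λ) for every marked s. A string q can certify that p is not good, so F₀ has a description of polynomial size.

The first term of (9) is now

$$(s_1,\ s_2,\ -9\Lambda S+b\Lambda),\qquad S=s_1+s_2,\quad b\in\{0,1,2\}.$$

Every nonzero transfer in (9) decreases both G₁ + G₂ and the sum of gains, and no transfer decreases G₃. If S ≥ 1, the sum of gains is at most −6Λ.

It follows that a near division with G₁ + G₂ ≥ 0 and nonnegative sum has S = 0 and no transfers. Hence V = (0, 0, 2Λ) is efficient, and so is (s, −s, 0) for every unmarked s.

An efficient division with spread less than 2Λ is ordinary by Statement 10(d). It has S ≤ 0, since otherwise all its gains would be negative. In particular, min(G₁, G₂) ≤ 0.

Suppose no p is good. Then every s is marked, so such a division must have b = 2 in order to be efficient. This gives G₃ ≥ 2Λ, contrary to the bound on its spread. Thus V is uniformly fair.

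Suppose some p is good. Then there is a proportional efficient division with spread 2(p + 1) < 2Λ. A uniformly fair division would therefore be ordinary with S ≤ 0. Participants 1 and 2 hold shares in it, so Statement 3 gives G₁ = G₂ ≤ 0. Then G₃ < 2Λ, and V dominates it. Thus no uniformly fair division exists. ∎

### 5.5. Divisible value below 3/5

The last reduction places candidates on a line (−t, −t, λt). The inequality λ > 2a prevents an earlier candidate from dominating a later one after transfers. The inequality λ < a/θ allows later candidates to be dominated without affecting earlier ones. Both can hold exactly when θ < 1/2. This restriction, together with (8), produces the number 3/5.

**Statement 12.** For δ < 3/5, existence of a uniformly fair division in U₃(δ) is Δ₃ᵖ-hard.

**Proof.** Take a = 3/4, and choose θ < 1/2 so close to 1/2 that (8) holds. Fix a rational λ with 2a < λ < a/θ, and put

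$$\eta=\lambda/2-a>0,\qquad \gamma=a/\theta-\lambda>0.$$

Fix an even integer n > 6 with ηn > a and γn > 3a/θ. Let R = 2(1 + λ)n(N + 1), and define

$$F_0=\{(-ns,\ \lambda ns/2): s=0,\dots,N\},\qquad \kappa(t)=\eta n\lfloor 2t/n\rfloor+2a(t+1).$$

The set F₁ consists of the points (−t, κ(t)) for the integers 0 ≤ t < n(N + 1), except those for which

$$n(p+1)+(p\bmod2)\le t<n(p+2)\quad\text{for some good }p. \tag{11}$$

Each t lies in at most one of these intervals, and a string q can certify that the corresponding p is not good. So F₁ has a description of polynomial size. The vector (0, 0, 0) is attainable, so Statement 10(d) applies.

Let p be the least good number and T = n(p + 1). Every index 0 ≤ t < T occurs in F₁. The index T occurs exactly when p is odd, and no index strictly between T and T + n occurs.

For an ordinary division put J = −(f₁ + f₂), which is a nonnegative multiple of n. By (9),

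$$G_1+G_2\le-J,\qquad G_3\ge\lambda J/2,\qquad a(G_1+G_2)+G_3\le\eta J. \tag{12}$$

In particular, its spread is at least (1 + λ)J/2.

**1. Every ordinary division with J < 2T is dominated.** Here J ≤ 2T − n. By symmetry assume G₁ ≤ G₂, and put t = −G₁ ≥ J/2. There are three cases.

*Case t < T.* Since n is even, J ≤ n⌊2⌊t⌋/n⌋. So (12) gives G₃ ≤ ηJ + 2at < κ(⌊t⌋). Apply Statement 10(c) with index ⌊t⌋ and ξ = 0.

*Case t ≥ T and G₂ > −T.* Now (12) gives

$$G_3\le\eta(2T-n)+at+aT<\kappa(T-1)+a(t-T+1).$$

Apply Statement 10(c) with index T − 1 and ξ = t − T + 1.

*Case G₂ ≤ −T.* Start from (−T, −T, λT) and use the transfers ξ₃, ξ₄ to reach (G₁, G₂, 2ηT − a(G₁ + G₂)). By (12), this vector dominates the given one.

**2. There is an efficient division with J = 2T.** Put ξ = 0 if p is even and ξ = 3 if p is odd. Consider the ordinary division with gains

$$C=(-T-\xi,\ -T-\xi,\ \lambda T+2a\xi).$$

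An ordinary division dominating C would have J ≤ 2T + 6, and hence J ≤ 2T. This contradicts the last inequality of (12), because a(C₁ + C₂) + C₃ = 2ηT.

By symmetry it remains to exclude a dominating division satisfying (10) for some point (−t, κ(t)) ∈ F₁. We have

$$aC_1+C_3=(2\eta+a)T+a\xi,\qquad \frac a\theta C_1+C_3=-\gamma T-\Big(\frac a\theta-2a\Big)\xi.$$

- If t ≤ T − 1, then κ(t) − at ≤ (2η + a)T + a − ηn < aC₁ + C₃.
- If t = T, then p is odd and ξ = 3. So κ(t) − at = (2η + a)T + 2a < aC₁ + C₃.
- If t ≥ T + n, then κ(t) ≤ λt + 2a gives

$$\kappa(t)-\frac a\theta t\le2a-\gamma(T+n)<-\gamma T-3\Big(\frac a\theta-2a\Big)\le\frac a\theta C_1+C_3.$$

In each case (10) rules out domination. Thus C is efficient. Its spread is

$$(1+\lambda)T+(1+2a)\xi<(1+\lambda)(T+n/2)<R. \tag{13}$$

**3. A uniformly fair division exists exactly when p is even.** By part 1 and Statement 10(d), every efficient division with spread less than R is ordinary with J ≥ 2T. Its spread is therefore at least (1 + λ)T. If p is even, C attains this bound and is uniformly fair.

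Let p be odd, and suppose a uniformly fair division exists. By (12) and (13), it is ordinary with J = 2T. Then G₃ > 0 and min(G₁, G₂) ≤ −T. By Statement 3, participant 3 holds no share, so G₃ = λT.

But (−T, λT + 2a) belongs to F₁. By Statement 10(c) the division is dominated, a contradiction. ∎

This completes the proof of Statement 1.

## 6. Conclusion

The results limit the approach of [2] in two ways.

First, the existence criteria in [2, Statements 14 and 15] construct systems in Boolean variables from the data and ask which of them have solutions. Suppose fair divisions for two participants had such a criterion, with systems constructed in polynomial time and any polynomial-time rule for combining the answers. By Statement 9, every problem in Δ₂ᵖ could then be solved with non-adaptive NP queries.

Second, consider polynomial algorithms that may call an exact solver for knapsack problems, or for arbitrary mixed integer linear programs. By Statement 11, none of them decides the existence of a uniformly fair division in U₃(δ) for any δ < 2/3, unless the polynomial hierarchy collapses. Under the same assumption, the problem is strictly harder below 3/5 than at 3/5.

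These bounds concern values written in binary and do not exclude algorithms polynomial in H. Two questions remain open:

- Where are the complexity thresholds for four or more participants? Statement 2 gives existence for δ ≥ 1 − 1/k.
- The constructions for three participants use two divisible items. How does Table 2 change if only one is allowed?
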